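\documentclass[onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newcommand{\Eb}{\mathbb{E}}

\title{Monotonicity and Location of the Age-Optimal Thresholds for Rateless Codes in an Erasure Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A source sends status updates of $k\ge2$ symbols with a rateless code over an i.i.d. erasure channel with success probability $p$ and instantaneous feedback. In any slot it may discard the current update and start a fresh one. The goal is to minimize the time-average Age of Information (AoI). Feng and Yang showed that an update should be kept when its number of received symbols is at least a threshold $\tau(d,s)$, where $d$ is the age of the update and $s$ was the AoI when it was generated. We prove that, for all $k\ge 2$ and $0<p<1$, there is an optimal online policy whose thresholds are nondecreasing in $d$, nonincreasing in $s$, and subadditive over consecutive time intervals. We then give a closed-form approximation of these thresholds. For an absolute constant $C$ and any $\epsilon\in(0,1/2]$, its error is at most $C/\epsilon^2$ symbols whenever the current AoI is at least $(1/2+\epsilon)k/p$. In every state the error is at most $C\sqrt{k}/p$ symbols. The formula changes to a square-root law when the AoI is below $k/(2p)$.
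\end{abstract}

\begin{IEEEkeywords}
Age of information, rateless codes, Markov decision process, single crossing.
\end{IEEEkeywords}

\section{Introduction}
A remote monitor is useful only while its information is recent. The Age of Information (AoI), the time since the newest decoded update was generated, is the standard measure of this requirement \cite{KYG,survey}. When an update occupies many uses of an unreliable channel, the transmitter faces a tradeoff. A partly received update can be finished sooner than a new one, but it carries older information.

The AoI of rateless codes on an erasure channel, when no update is ever discarded, was computed in \cite{YNSZ}. Feng and Yang \cite{FY} allowed the source to discard updates. They formulated a Markov decision process (MDP) whose state $(\delta,d,l)$ consists of the AoI, the age of the current update, and its number of received symbols. Their main result \cite[Theorem~4]{FY} says that the update should be discarded when $l<\tau(d,s)$, where $s=\delta-d$. The thresholds are found numerically, and their dependence on $s$ is not determined. The theorem also asserts that $\tau$ increases in $d$. That assertion requires a comparison of $(\delta,d,l)$ with $(\delta+1,d+1,l)$, which is not among the comparisons proved there.

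Later work has treated special cases. Javani, Zorgui and Wang \cite{JZW} optimized, for vanishing erasure probability, over rules that limit the consecutive erasures of each symbol. Zhou and Saad \cite{ZS} obtained a threshold in the update age for a system with several devices. Banerjee and Ulukus \cite[Theorem~6]{BU1} added energy harvesting and proved that a larger AoI favors continuing when exactly one symbol is missing. For two parallel channels and $k=2$, they state monotonicity both in $\delta$ and along erasures \cite[Theorem~2]{BU2}. Preemption has also been optimized for general service times \cite{BU3,LIU}, in models that have no counterpart of the observed progress $l$.

In this paper we strengthen the theorem of \cite{FY}, in its original model, in two ways. First, Theorem~\ref{thm:structure} gives an optimal online policy, for every $k\ge2$ and $0<p<1$, whose thresholds satisfy
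\[
\tau(d,s+1)\le\tau(d,s)\le\tau(d+1,s),\qquad \tau(d+e,s)\le\tau(d,s)+\tau(e,s+d).
\]
Thus a larger AoI favors continuing however many symbols are missing. Second, we locate these thresholds. Define
\begin{equation}\label{eq:hat}
\hat\tau(d,s)=\sqrt{w^2+2kp\delta}-\sqrt{w^2+2kps},\qquad \delta=s+d,\quad w=(p\delta-k/2)^+ .
\end{equation}
Theorem~\ref{thm:high} shows that $|\tau-\hat\tau|\le C/\epsilon^2$ when $\delta\ge(1/2+\epsilon)k/p$ and $0<\epsilon\le 1/2$, uniformly in $k$, $p$ and the state. This covers every state if $p\ge1/2+\epsilon$. Theorem~\ref{thm:all} shows that $|\tau-\hat\tau|\le C\sqrt k/p$ in every state, which is informative when $p\sqrt k$ is large. The constants are absolute, and we do not evaluate them.

The closest argument to ours is that of \cite{BU1}. From it we take the idea of making the ages real and comparing the slopes of concave value functions. To compare slopes at every $l$, we prove that an update worth keeping is never discarded before a fresh update that sees the same erasures. The proof rests on a single-crossing property and on an induction over received symbols instead of slots.

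\section{System Model and Problem Formulation}
Fix $k\ge2$ and $0<p<1$, and write $q=1-p$ and $\mu=k/p$. One coded symbol can be sent per slot. It is received with probability $p$, independently of the past, and the source learns the outcome at the end of the slot. An update is delivered once $k$ of its symbols have been received.

The state at the start of slot $t$ is $X_t=(\delta_t,d_t,l_t)$. If the source \emph{continues} in state $(\delta,d,l)$, the next state is $(\delta+1,d+1,l+1)$ with probability $p$ and $(\delta+1,d+1,l)$ otherwise. A state $(\delta,d,k)$ marks a delivery and is identified with $(d,0,0)$. To \emph{restart} is to discard the update permanently and continue from $(\delta,0,0)$. The source may also idle, which has the effect of an erasure.

Let $\Pi$ be the set of all online policies, possibly randomized and history dependent. The problem is
\begin{equation}\label{eq:problem}
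\min_{\pi\in\Pi}\ \limsup_{T\to\infty}\frac1T\sum_{t<T}\Eb_\pi[\delta_t].
\end{equation}
A delivery takes at least $k$ slots. As in \cite{FY}, the states of the system therefore have integer coordinates and $s=\delta-d\ge k$. In the proofs we allow all real $0\le d\le\delta$ and all $l\in\{0,\dots,k\}$.

\subsection{MDP Formulation}
We exclude idling for now, and Lemma~\ref{lem:limit} will show that nothing is lost. Fix $\alpha\in(0,1)$. Let $V_n(\delta,d,l)$ be the minimum expectation of $\sum_t\alpha^t\delta_t$, where the sum ends with the slot of the $n$th \emph{received symbol}. Set $V_0=0$ and $h_n(\delta)=V_n(\delta,0,0)$, so that $V_n(\delta,d,k)=h_n(d)$. For $n\ge1$ and $l<k$,
\begin{align}
Q_n(\delta,d,l)&:=\delta+\alpha pV_{n-1}(\delta+1,d+1,l+1)+\alpha qV_n(\delta+1,d+1,l),\label{eq:Q}\\
V_n(\delta,d,l)&=\min\{Q_n(\delta,d,l),h_n(\delta)\},\qquad h_n(\delta)=Q_n(\delta,0,0).\label{eq:V}
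\end{align}

Call a map from erasure histories to actions a \emph{rule}. For a fixed rule and $l<k$, the cost is affine in $(\delta,d)$ with bounded nonnegative coefficients. The coefficient of $\delta$ is
\begin{equation}\label{eq:F}
F=\Eb\sum_{t<L}\alpha^t,
\end{equation}
where $L$ is the number of slots until the first delivery or the end of the horizon. Hence $V_n$ is concave, nondecreasing and Lipschitz in $(\delta,d)$. Wherever $\partial V_n/\partial\delta$ exists, it equals the value of $F$ under an optimal rule. Monotonicity in $d$ and (\ref{eq:V}) also give $V_n(\delta,d,0)=h_n(\delta)$.

\section{Structure of the Optimal Policy}
We work with the gain from continuing. Put $G_0=0$, and for $n\ge1$ define
\[
G_n(\delta,d,l)=h_n(\delta)-Q_n(\delta,d,l)\quad(l<k),\qquad G_n(\delta,d,k)=h_n(\delta)-h_n(d).
\]
Let $U_n=G_n^+=h_n(\delta)-V_n$. It is optimal to continue when $G_n>0$ and to restart otherwise. We call this the \emph{greedy} policy. We have $G_n(\delta,0,0)=0$ and $U_n(\delta,d,0)=0$. For $n\ge 1$ and $l<k$, (\ref{eq:Q}) gives
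\begin{equation}\label{eq:G}
G_n(\delta,d,l)=\alpha p\big[U_{n-1}(\delta+1,d+1,l+1)-U_{n-1}(\delta+1,1,1)\big]+\alpha qU_n(\delta+1,d+1,l).
\end{equation}

To compare two updates along a run of erasures, fix $0\le d'\le d\le\delta$. For $0\le l<m\le k$ and $T=0,1,\dots$, set
\[
A_n^{l,m}(T)=G_n(\delta+T,d+T,m)-G_n(\delta+T,d'+T,l),
\]
and define $B_n^{l,m}$ in the same way from $U_n$. Each $B_n^{l,m}(T)$ equals $A_n^{l,m}(T)$ times a factor in $[0,1]$. By (\ref{eq:G}),
\begin{equation}\label{eq:A}
A_n^{l,m}(T)=\alpha pB_{n-1}^{l+1,m+1}(T+1)+\alpha qB_n^{l,m}(T+1)\qquad(m<k).
\end{equation}
At the top level, $A_n^{k-1,k}(T)=Q_n(\delta+T,d'+T,k-1)-Q_n(d+T,0,0)$. Expanding both terms gives
\begin{align}
A_n^{k-1,k}(T)&=f(T)+\alpha qB_n^{k-1,k}(T+1),\label{eq:top}\\
f(T)&=\delta-d+\alpha p\big[U_{n-1}(d+T+1,1,1)-U_{n-1}(d+T+1,d'+T+1,k)\big].\nonumber
\end{align}

A sequence $z$ is \emph{single crossing} if $z(T)>0$ implies $z(T')\ge0$ for all $T'>T$. If $A_n^{l,m}$ is single crossing, so is $B_n^{l,m}$. The next lemma applies to (\ref{eq:A}) and (\ref{eq:top}). Its second part is an elementary case of the variation-diminishing principle \cite{Karlin}.

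\begin{Lemma}\label{lem:seq}
Suppose $z(T)=u(T)+\theta(T)z(T+1)$, where $0\le\theta(T)\le q$ and $|z|$ grows at most linearly.
(a) If $u(T)\ge0$ for all $T\ge T_0$, then $z(T)\ge u(T)$ for all $T\ge T_0$. The same holds with both inequalities reversed.
(b) If $u$ is single crossing, so is $z$.
\end{Lemma}
\begin{proof}
Iteration gives $z(T)=u(T)+\sum_{i\ge1}\theta(T)\cdots\theta(T+i-1)u(T+i)$, which proves (a). Suppose $z(T)>0$. Then there is a least $T_1\ge T$ with $u(T_1)>0$. From $T_1$ on we have $u\ge0$, and hence $z\ge0$. On $[T,T_1)$ we have $u\le0$, so positivity of $z$ passes from each index to the next.
\end{proof}

The following lemma is the analogue of \cite[Lemmas~2 and~5]{FY} for our horizon.

\begin{Lemma}\label{lem:basic}
$G_n$ is continuous and nonincreasing in $d$, and nondecreasing in $l$.
\end{Lemma}
\begin{proof}
The claims about $d$ follow from the properties of $V_n$. For the last claim take $d'=d$. Then $f\ge0$, so $A_n^{k-1,k}\ge0$ by Lemma~\ref{lem:seq}(a). Induction on $n$ in (\ref{eq:A}) gives $A_n^{l,l+1}\ge0$ for the other values of $l$.
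\end{proof}

We prove the following three properties together by induction on $n$.
\begin{itemize}
\item $(\mathrm D_n)$: $G_n(\delta+1,d+1,l)\le G_n(\delta,d,l)$ in every state.
\item $(\mathrm S_n)$: $A_n^{l,m}$ is single crossing for all $l<m$ and all $d'\le d\le\delta$.
\item $(\mathrm M_n)$: $U_n(\delta,d,l)$ is nondecreasing in $\delta$.
\end{itemize}
They are trivial for $n=0$. The next three lemmas form the induction step.

\begin{Lemma}\label{lem:DS}
$(\mathrm D_{n-1})$, $(\mathrm S_{n-1})$ and $(\mathrm M_{n-1})$ imply $(\mathrm D_n)$ and $(\mathrm S_n)$.
\end{Lemma}
\begin{proof}
For $l=k$, $(\mathrm D_n)$ follows from the concavity of $h_n$. For $l<k$, the bracket in (\ref{eq:G}) does not increase when $\delta$ and $d$ both increase by one, by $(\mathrm D_{n-1})$ and $(\mathrm M_{n-1})$. Now apply Lemma~\ref{lem:seq}(a) to $z(T)=G_n(\delta+T,d+T,l)-G_n(\delta+T+1,d+T+1,l)$.

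We prove $(\mathrm S_n)$ by induction on $m-l$. Let $m-l=1$. If $m<k$, apply Lemma~\ref{lem:seq}(b) to (\ref{eq:A}), using $(\mathrm S_{n-1})$. If $m=k$, then $f$ is nondecreasing by $(\mathrm M_{n-1})$ and $(\mathrm D_{n-1})$, so Lemma~\ref{lem:seq}(b) applies to (\ref{eq:top}).

Let $m-l\ge2$. Since $\delta,d,d'$ are arbitrary, it suffices to assume $A_n^{l,m}(0)>0$ and prove $A_n^{l,m}\ge0$. Write $g_i(y)=G_n(\delta,y,i)$, so that $g_l(d')<g_m(d)$. Choose $y\in[d',d]$ as follows.
\begin{itemize}
\item If $g_{m-1}(d)>g_l(d')$, take $y=d$.
\item Otherwise, if $g_{m-1}(d')<g_m(d)$, take $y=d'$.
\item In the remaining case $g_{m-1}(d)\le g_l(d')<g_m(d)\le g_{m-1}(d')$. By continuity we can take $y$ with $g_l(d')<g_{m-1}(y)<g_m(d)$.
\end{itemize}
Then $A_n^{l,m}$ is the sum of the sequence comparing $(y,m-1)$ with $(d',l)$ and the sequence comparing $(d,m)$ with $(y,m-1)$. Each of them either compares equal ages or is positive at $T=0$. Each is therefore nonnegative, by Lemma~\ref{lem:basic} or by the induction on $m-l$.
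\end{proof}

\begin{Lemma}\label{lem:nest}
Assume $(\mathrm D_i)$ and $(\mathrm S_i)$ for all $i\le n$. Let $e\ge0$ and $0\le j\le n$ be integers with $l+j<k$. If $G_n(\delta,d,l)>0$ and $G_{n-j}(\delta+e,e,j)>0$, then $G_{n-j}(\delta+e,d+e,l+j)>0$.
\end{Lemma}
\begin{proof}
The hypotheses force $l,j\ge1$. Take $d'=0$ and suppose the conclusion fails. Then $A_{n-j}^{j,l+j}(e)<0$, so single crossing gives $A_{n-j}^{j,l+j}(T)\le0$ for $T<e$. For $T\ge e$, $(\mathrm D_{n-j})$ gives $U_{n-j}(\delta+T,d+T,l+j)=0$. Thus $B_{n-j}^{j,l+j}(T)\le0$ for all $T$. Applying (\ref{eq:A}) and Lemma~\ref{lem:seq}(a) $j$ times gives $A_n^{0,l}\le0$. This contradicts $A_n^{0,l}(0)=G_n(\delta,d,l)>0$.
\end{proof}

In words, an update that is kept now is kept at least as long as a fresh update started now would be. This lets us order delivery times.

\begin{Lemma}\label{lem:couple}
Assume $(\mathrm D_i)$ and $(\mathrm S_i)$ for all $i\le n$. Run the greedy policy from $(\delta,d,l)$, where $l<k$, and from $(\delta,0,0)$, with the same erasures. Then $L$ in the first run is at most $L$ in the second. Moreover, $(\mathrm M_n)$ holds.
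\end{Lemma}
\begin{proof}
Consider a slot, before any delivery, in which the second run restarts. The initial slot is one such slot. If the first run also restarts, the runs coincide from then on. Otherwise the first run has positive gain, so it holds at least one symbol. By Lemma~\ref{lem:nest}, it does not restart while the second run keeps its new update. It therefore stays strictly ahead until it delivers or the second run restarts again. Repeating this argument proves the first claim.

By (\ref{eq:F}), $\partial V_n(\delta,d,l)/\partial\delta\le h_n'(\delta)$ for almost every $\delta>d$. Both functions are Lipschitz, so $U_n=h_n-V_n$ is nondecreasing in $\delta$. For $l=k$ this holds because $h_n$ is nondecreasing.
\end{proof}

The three properties now hold for all $n$. We pass to the average cost by the vanishing-discount method \cite{Sennott}, and give the details because the ages are real.

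\begin{Lemma}\label{lem:limit}
There are a constant $\lambda$ and a Lipschitz function $V$, with $h(\delta):=V(\delta,0,0)$ concave and nondecreasing, such that $V(\delta,d,k)=h(d)$ and, for $l<k$,
\begin{equation}\label{eq:acoe}
\begin{split}
V(\delta,d,l)&=\min\{Q(\delta,d,l),h(\delta)\},\qquad h(\delta)=Q(\delta,0,0),\\
Q(\delta,d,l)&:=\delta-\lambda+pV(\delta+1,d+1,l+1)+qV(\delta+1,d+1,l).
\end{split}
\end{equation}
Define $G,U,A,B$ from $V$ as before. With $\alpha=1$ and the index $n$ removed, they satisfy (\ref{eq:G}), (\ref{eq:A}), $(\mathrm D)$, $(\mathrm S)$, $(\mathrm M)$ and Lemmas~\ref{lem:basic}, \ref{lem:nest} and~\ref{lem:couple}. The greedy policy $\pi^*$ defined by $G$ solves (\ref{eq:problem}), and its average AoI is $\lambda$.
\end{Lemma}
\begin{proof}
As $n\to\infty$, $V_n$ converges to the infinite-horizon discounted value $V^\alpha$, because the omitted cost is at most $\sum_{t\ge n}\alpha^t(\delta+t)$. Concavity, the monotonicity properties, $(\mathrm D)$ and $(\mathrm S)$ are all preserved under pointwise limits.

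Put $h^\alpha(\delta)=V^\alpha(\delta,0,0)$ and $\rho=(1-\alpha)h^\alpha(k)$. Consider the \emph{persistent} policy, which always continues, started from $(k,0,0)$. Its AoI is at most $k$ plus the time back to the $2k$th most recent reception, or back to time $0$ if there is none. Hence $\Eb\delta_t\le k+2\mu$, and $0\le\rho\le3\mu$.

Now use an optimal rule from $(0,0,0)$. Every delivered age is at least $k$, and $\Eb\alpha^L=1-(1-\alpha)F$. Therefore
\[
0\ge h^\alpha(0)-h^\alpha(k)\ge\Eb\sum_{t<L}\alpha^t(t-\rho)\ge F-(\rho+1)(\rho+2),
\]
where we used $t-\rho\ge1-(\rho+1)\mathbf 1\{t<\rho+1\}$. Since $h^\alpha(\delta)\le h^\alpha(0)+F\delta$ and $h^\alpha$ is concave, it has a Lipschitz constant independent of $\alpha$. The same constant serves for $V^\alpha$ in $\delta$, by $(\mathrm M)$. It also serves in $d$, because $d$ enters the cost only through the value of $h^\alpha$ upon delivery of the current update. Moreover, $h^\alpha(d)\le V^\alpha(\delta,d,l)\le h^\alpha(\delta)$ by Lemma~\ref{lem:basic}.

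By the Arzel\`a--Ascoli theorem, along some sequence $\alpha\to1$ we have $\rho\to\lambda$ and $V^\alpha-h^\alpha(k)\to V$ locally uniformly. This gives (\ref{eq:acoe}), the recursions, $(\mathrm D)$, $(\mathrm S)$, $(\mathrm M)$ and Lemma~\ref{lem:basic}. The proofs of Lemma~\ref{lem:nest} and of the first claim of Lemma~\ref{lem:couple} use only these facts, so they apply unchanged.

For every policy in $\Pi$ we have $\delta_t-\lambda+\Eb[V(X_{t+1})\mid\text{past}]\ge V(X_t)$, with equality for $\pi^*$. This includes idling, because $V$ is nonincreasing in $l$. Summing gives
\[
\sum_{t<T}\Eb\delta_t\ge\lambda T+V(X_0)-\Eb V(X_T).
\]
For $\pi^*$, equality and $V\ge h(0)$ show that the average AoI is at most $\lambda$. Any policy with finite average AoI has $\liminf_T\Eb\delta_T/T=0$. Since $V(X_T)\le h(\delta_T)$ and $h$ is Lipschitz, its average AoI is at least $\lambda$.
\end{proof}

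Define the cost of wasting one slot at AoI $\delta$ by
\begin{equation}\label{eq:c}
c(\delta)=\delta-\lambda+h(\delta+1)-h(\delta)=pU(\delta+1,1,1).
\end{equation}
The second equality follows from (\ref{eq:acoe}). Thus $c$ is nonnegative and, by $(\mathrm M)$, nondecreasing. Its monotonicity is the counterpart, without a battery, of the hypothesis of \cite[Theorem~10]{BU1}.

\begin{Lemma}\label{lem:step}
If $l<k$ and $G(\delta,d,l)\ge0$, then
\[
U(\delta,d,l+1)\ge U(\delta+1,d+1,l+1)\ge U(\delta,d,l)+c(\delta)/p.
\]
\end{Lemma}
\begin{proof}
The first inequality follows from $(\mathrm D)$. By (\ref{eq:G}) and $(\mathrm D)$,
\[
U(\delta,d,l)=G(\delta,d,l)\le pU(\delta+1,d+1,l+1)-c(\delta)+qU(\delta,d,l),
\]
which rearranges to the second.
\end{proof}

Let $\tau(d,s)$ be the least $l\in\{1,\dots,k-1\}$ with $G(s+d,d,l)>0$, and let $\tau(d,s)=k$ if there is none.

\begin{Theorem}\label{thm:structure}
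Let $k\ge2$ and $0<p<1$. The policy that in each slot continues in state $(s+d,d,l)$ if $l\ge\tau(d,s)$, and restarts otherwise, is optimal in $\Pi$. For all integers $s\ge k$ and $d,e\ge1$:
\begin{enumerate}
\item[(i)] $\tau(d,s)\le\tau(d+1,s)\le\tau(d,s)+1$;
\item[(ii)] $\tau(d,s+1)\le\tau(d,s)$;
\item[(iii)] $\tau(d+e,s)\le\tau(d,s)+\tau(e,s+d)$.
\end{enumerate}
\end{Theorem}
\begin{proof}
By Lemma~\ref{lem:basic}, this policy is $\pi^*$. The two inequalities in (i) follow from $(\mathrm D)$ and Lemma~\ref{lem:step}, and (ii) follows from $(\mathrm M)$. Part (iii) is trivial if its right side is at least $k$. Otherwise apply Lemma~\ref{lem:nest} with $\delta=s+d$, $l=\tau(d,s)$ and $j=\tau(e,s+d)$.
\end{proof}

The threshold form and the second inequality in (i) are due to \cite[Theorems~2 and~3]{FY}. The first inequality in (i) is the monotonicity asserted in \cite[Theorem~4]{FY}.

\section{Location of the Optimal Thresholds}
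From now on $C$ denotes an absolute constant that may change from line to line, and $Z=k/p^2$. We add a constant to $V$ so that $h(\mu)=\mu^2$.

We compare $V$ with the relative value function of the persistent policy analyzed in \cite{YNSZ}. Let $S_r$ be the number of slots needed for $r$ receptions. It has mean $r/p$ and variance $rq/p^2$. With $r=k-l$, set
\[
\lambda_0=\frac{3\mu}2+\frac1{2p}-1,\qquad
\Phi(\delta,d,l)=\Eb\Big[\sum_{i<S_r}(\delta+i-\lambda_0)+\mu(d+S_r)\Big].
\]
Write $x=p\delta$ and $s=\delta-d$. Evaluating the expectation gives $p^2\Phi=r(x-l/2)+kpd$. Hence $\Phi=\mu\delta-Y$, where
\begin{equation}\label{eq:Y}
p^2Y(\delta,d,l)=l\Big(x+\frac{k-l}2\Big)-kpd=\frac12\Big[\Big(x-\frac k2\Big)^2+2kps-\Big(x+\frac k2-l\Big)^2\Big].
\end{equation}
In particular, $\Phi(\delta,0,0)=\mu\delta$ and $\Phi(\delta,d,k)=\mu d$.

Let $N_t$ count the receptions in the first $t$ slots, and put $M_t=N_t-pt$. Let $L$ be the number of slots until the first delivery, $D$ the delivered age, and $M^*=\max_{t\le L}|M_t|$. We use Kingman's bound \cite{Kingman}: if a random walk starts at zero and has i.i.d. steps of mean $-a<0$ and variance $b$, its expected supremum is at most $b/(2a)$. It gives
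\begin{equation}\label{eq:king}
\Eb R_\eta\le2/\eta,\qquad R_\eta:=\sup_{t\ge0}\{pt-(1+\eta)N_t\},\qquad0<\eta\le1.
\end{equation}

\begin{Lemma}\label{lem:cycle}
Under $\pi^*$, from any state with $l<k$,
\begin{equation}\label{eq:cycle}
V(\delta,d,l)=\Eb\big[(\delta-\lambda-\tfrac12)L+\tfrac12L^2+h(D)\big],
\end{equation}
and $\Eb L\le4\mu$ and $\Eb(M^*)^2\le16k$. For any other rule with $\Eb L^2<\infty$, the right side of (\ref{eq:cycle}) is at least $V(\delta,d,l)$. Moreover, $\lambda\le\lambda_0$, and all slopes of $h$ lie in $[\mu,4\mu]$.
\end{Lemma}
\begin{proof}
Iterate (\ref{eq:acoe}) under $\pi^*$ up to time $\min(L,n)$. Since $V$ is bounded below, $\Eb[\min(L,n)^2]$ is bounded in $n$, so $\Eb L^2<\infty$. Since $V$ grows at most linearly, we may let $n\to\infty$, which gives (\ref{eq:cycle}). For other rules the same iteration gives the inequality. Applying it to the persistent rule at $(\mu,0,0)$, with $\Eb h(S_k)\le h(\mu)$ by concavity, gives $0\le(\lambda_0-\lambda)\mu$.

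Let $L(\delta)$ denote $L$ under $\pi^*$ from $(\delta,0,0)$. Reusing that rule at another age $\delta'$ gives $h(\delta')\le h(\delta)+(\delta'-\delta)\Eb L(\delta)$. Since $\Eb L(\delta)\ge\Eb S_k=\mu$, all slopes of $h$ are at least $\mu$. At $(0,0,0)$, (\ref{eq:cycle}) and $h(D)\ge h(0)$ give $\Eb L(0)\le2\lambda+1\le4\mu$. By concavity, all slopes of $h$ and all $\Eb L(\delta)$ are at most $4\mu$. Lemma~\ref{lem:couple} extends the bound on $\Eb L$ to every state. Finally, Doob's inequality and Wald's identity give $\Eb(M^*)^2\le4pq\,\Eb L\le16k$.
\end{proof}

If the delivered update is generated after $\sigma\ge0$ slots, then $D=L-\sigma$ and $N_L-N_\sigma=k$. Consequently,
\begin{equation}\label{eq:Dfluct}
|pD-k|=|M_L-M_\sigma|\le2M^*.
\end{equation}

\begin{Lemma}\label{lem:h}
We have $V\le\Phi+CZ$ in every state. For all $\delta\ge0$ and $0<\epsilon\le1/2$,
\begin{equation}\label{eq:hlow}
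h(\delta)\ge\mu\delta-CZ/\epsilon-3\mu\big((\tfrac12+\epsilon)\mu-\delta\big)^+ .
\end{equation}
\end{Lemma}
\begin{proof}
By the slope bounds, it suffices to prove (\ref{eq:hlow}) for $\delta\ge(\frac12+\epsilon)\mu$. They also give $h(\delta)\ge\mu\delta-3\mu^2=\mu\delta-3kZ$, so we may assume $\epsilon k\ge1$.

Let $\kappa=h(\mu+1)-h(\mu)\in[\mu,4\mu]$. Since $h$ is concave and $c$ is nondecreasing, almost everywhere
\begin{align*}
h'(y)&\ge h(y+1)-h(y)\ge\kappa-(y-\mu)&&(y\ge\mu),\\
h'(y)&\le h(y)-h(y-1)\le\kappa+(\mu-y+1)&&(1\le y\le\mu).
\end{align*}
Integration gives $h(D)\ge\mu^2+\kappa(D-\mu)-(D-\mu)^2-1$.

Run $\pi^*$ from $(\delta,0,0)$, with $\sigma$ as above. Wald's identity at time $L$ gives $\Eb L=\mu+\Eb N_\sigma/p$, and hence $\Eb[D-\mu]=\Eb[N_\sigma-p\sigma]/p$. By (\ref{eq:Dfluct}), $\Eb(D-\mu)^2\le64Z$. Substituting these facts and $L^2/2\ge\mu L-\mu^2/2$ into (\ref{eq:cycle}), we get
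\[
h(\delta)\ge\mu\delta+\mu(\lambda_0-\lambda)-CZ+\frac1p\Eb\big[(\delta-\lambda-\tfrac12+\mu)N_\sigma+\kappa(N_\sigma-p\sigma)\big].
\]
Here
\begin{equation}\label{eq:drift}
\delta-\lambda-\tfrac12+\mu\ge\epsilon\mu-\frac1{2p}\ge\frac{\epsilon\mu}2\ge\frac{\epsilon\kappa}8 .
\end{equation}
So the expression inside the expectation is at least $-\kappa R_{\epsilon/8}$. By (\ref{eq:king}),
\[
h(\delta)\ge\mu\delta+\mu(\lambda_0-\lambda)-CZ/\epsilon,
\]
which proves (\ref{eq:hlow}). Taking $\delta=\mu$ and $\epsilon=1/2$ also gives $\mu(\lambda_0-\lambda)\le CZ$.

The persistent rule from $(y,0,0)$ and $\Eb h(S_k)\le\mu^2$ give $h(y)\le\mu y+\mu(\lambda_0-\lambda)$ for all $y\ge0$. The persistent rule from a general state then gives $V\le\Phi+2\mu(\lambda_0-\lambda)\le\Phi+CZ$.
\end{proof}

Next we show that the gain is small wherever $Y$ is nonpositive, provided the AoI is not too small.

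\begin{Lemma}\label{lem:option}
Let $0<\epsilon\le1/2$, $\delta\ge(\frac12+\epsilon)\mu$ and $l<k$. If $Y(\delta,d,l)\le0$, then $U(\delta,d,l)\le CZ/\epsilon$.
\end{Lemma}
\begin{proof}
Start $\pi^*$ at $X_0=(\delta,d,l)$ and put $r=k-l$. Let $\nu\le S_r$ be the time at which the current update is discarded or delivered, and let $E$ be the event that it is discarded. Until time $\nu$, both $V$ and $\Phi$ satisfy the recursion for continuing, with constants $\lambda\le\lambda_0$. Hence $(V-\Phi)(X_0)\ge\Eb(V-\Phi)(X_\nu)$.

On $E$, (\ref{eq:hlow}) gives $(V-\Phi)(X_\nu)\ge Y(X_\nu)-CZ/\epsilon$. Off $E$, (\ref{eq:hlow}) with $\epsilon/2$ gives
\[
(V-\Phi)(X_\nu)\ge-CZ/\epsilon-3\mu\big(\tfrac{1+\epsilon}2\mu-d-S_r\big)^+ .
\]
By (\ref{eq:Y}), $Y(X_0)\le0$ implies $pd\ge(\frac12+\epsilon)l$, and thus $d+r/p\ge(\frac12+\epsilon)\mu$. The inequality $(y-b)^+\le y^2/(4b)$, with $y=r/p-S_r$ and $b=\epsilon\mu/2$, bounds the mean of the positive part by $Z/(2\epsilon\mu)$. Using $h(\delta)\le\mu\delta+CZ$ and $Y(X_0)\le0$, we obtain
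\[
U(X_0)\le Y(X_0)-\Eb[Y(X_\nu)\mathbf 1_E]+CZ/\epsilon\le\Eb\big[(Y(X_0)-Y(X_\nu))\mathbf 1_E\big]+CZ/\epsilon .
\]
On $E$, write $N=N_\nu<r$. Expanding (\ref{eq:Y}) gives
\begin{align*}
p^2\big(Y(X_\nu)-Y(X_0)\big)&=(r-N)(N-p\nu)+N(x-k/2)+N^2/2\\
&\ge\epsilon kN-k(p\nu-N)^+\ \ge\ -kR_\epsilon .
\end{align*}
The claim follows from (\ref{eq:king}).
\end{proof}

\begin{Theorem}\label{thm:high}
There is an absolute constant $C$ with the following property. For all $k\ge2$, $0<p<1$, $0<\epsilon\le1/2$, and integers $s\ge k$, $d\ge1$ with $s+d\ge(\frac12+\epsilon)k/p$,
\[
|\tau(d,s)-\hat\tau(d,s)|\le C/\epsilon^2 .
\]
\end{Theorem}
\begin{proof}
Let $\delta=s+d$, and regard (\ref{eq:Y}) as a function of real $l\in[0,k]$. It is negative at $0$ and positive at $k$. Its derivative is $x+k/2-l\ge\epsilon k$, and its zero is $\hat\tau$. Since $\tau,\hat\tau\in[0,k]$, we may assume $\epsilon k\ge1$.

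For integers $l\in[\hat\tau,k]$, Lemma~\ref{lem:h} gives
\[
U(\delta,d,l)\ge Y(\delta,d,l)-CZ/\epsilon\ge\epsilon Z(l-\hat\tau)-CZ/\epsilon .
\]
This is positive when $l-\hat\tau>C/\epsilon^2$, so $\tau\le\hat\tau+C/\epsilon^2+1$.

For the other direction, suppose $\tau\le l:=\lfloor\hat\tau\rfloor$. By the slope bound and (\ref{eq:drift}), $c(\delta)\ge\delta-\lambda+\mu\ge\epsilon\mu/2$. Repeated use of Lemma~\ref{lem:step} gives $U(\delta,d,l)\ge(l-\tau)\epsilon Z/2$. Lemma~\ref{lem:option} gives $U(\delta,d,l)\le CZ/\epsilon$. Hence $l-\tau\le C/\epsilon^2$.
\end{proof}

Below AoI $\mu/2$ the drift bound (\ref{eq:drift}) is not available. There we use subadditivity for the lower bound and the following consequence of single crossing for the upper bound.

\begin{Lemma}\label{lem:back}
Let $c(\delta)>0$, $l\ge1$, $j\ge0$ and $l+j\le k$. If $V(\delta+j,d+j,l+j)<V(\delta+j,j,j)$, then $U(\delta,d,l)>0$.
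\end{Lemma}
\begin{proof}
Starting from $G(\delta,0,0)=0$, Lemma~\ref{lem:step} gives $G(\delta+i,i,i)>0$ for $1\le i\le j$. Take $d'=0$. We show that $B^{i,l+i}(i)>0$ for $i=j,\dots,0$. The case $i=j$ is the hypothesis.

Suppose $B^{i+1,l+i+1}(i+1)>0$. By $(\mathrm S)$, this sequence is nonnegative from $i+1$ on. Then (\ref{eq:A}) and Lemma~\ref{lem:seq}(a) give $A^{i,l+i}(i)>0$. Since $G(\delta+i,i,i)\ge0$, we have $B^{i,l+i}(i)=A^{i,l+i}(i)>0$. The case $i=0$ is the claim.
\end{proof}

\begin{Theorem}\label{thm:all}
There is an absolute constant $C$ such that, for all $k\ge2$, $0<p<1$, and integers $s\ge k$, $d\ge1$,
\[
|\tau(d,s)-\hat\tau(d,s)|\le C\sqrt k/p .
\]
\end{Theorem}
\begin{proof}
Put $K=C_1\sqrt{k/p}$, where the absolute constant $C_1\ge4$ is fixed in Step~2. Since $\tau,\hat\tau\in[0,k]$, we may assume $p\sqrt k\ge2C_1$. Then $k\ge64$ and
\begin{equation}\label{eq:K}
K+1\le k\sqrt{2p}\le\sqrt{2kps}.
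\end{equation}
Let $\delta=s+d$ and $\delta_1=\lceil(k/2+k^{3/4})/p\rceil$. If $\delta\ge\delta_1$, Theorem~\ref{thm:high} with $\epsilon=k^{-1/4}$ bounds the error by $C\sqrt k$.

Write $\psi_w(\delta,s)=\sqrt{w^2+2kp\delta}-\sqrt{w^2+2kps}$. For $0\le w\le2k^{3/4}$,
\begin{equation}\label{eq:psi}
0\le\psi_0-\psi_w\le\frac{w^2}{2\sqrt{2kps}}\le2\sqrt{k/p}.
\end{equation}
It therefore suffices to prove $|\tau(d,s)-\psi_0(\delta,s)|\le C\sqrt{k/p}$ for $\delta<\delta_1$.

\emph{Step 1: Lower bound.} Let $w_1=p\delta_1-k/2\le2k^{3/4}$. Theorem~\ref{thm:structure}(iii) and two applications of Theorem~\ref{thm:high} at AoI $\delta_1$ give
\[
\tau(d,s)\ge\tau(\delta_1-s,s)-\tau(\delta_1-\delta,\delta)\ge\psi_{w_1}(\delta,s)-C\sqrt k .
\]
Now use (\ref{eq:psi}).

\emph{Step 2: If $k\le s<\delta\le\delta_1$ and $c(\delta)>0$, then $\tau(d,s)\le l:=\lceil\psi_0(\delta,s)+K\rceil$.}
We may assume $l\le k$. Put $x=p\delta$ and define
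\[
j=\begin{cases}\big\lfloor(\sqrt{k/2}-\sqrt x)^2/q\big\rfloor,&x<k/2,\\0,&x\ge k/2,\end{cases}
\qquad v=x+k/2-qj .
\]
Since $x\le k/2+2k^{3/4}$, in both cases
\begin{equation}\label{eq:v}
0\le v-\sqrt{2kx}\le2\sqrt k,\qquad v\le2k,\qquad qj\le k/2 .
\end{equation}
We claim that $l+j\le k$. This is clear if $x\ge k/2$. If $x<k/2$, then $p<1/2$ because $\delta\ge k$. Hence $j\le k(1-\sqrt{2x/k})^2\le k-\sqrt{2kx}$, while $l\le\sqrt{2kx}$ by (\ref{eq:K}).

Set $x'=x+pj$ and $W=k^2-\frac12(x'-3k/2)^2$. Lemma~\ref{lem:h} and (\ref{eq:Y}) give
\[
p^2V(\delta+j,d+j,l+j)\le W-kps+\tfrac12(v-l)^2+Ck .
\]
By (\ref{eq:K}), (\ref{eq:v}) and $K\ge4\sqrt k$, we have $0\le v-l\le\sqrt{2kps}-K/2$. Thus $kps-\frac12(v-l)^2\ge\frac K4\sqrt{2kps}\ge C_1k^{3/2}/3$, and
\begin{equation}\label{eq:old}
p^2V(\delta+j,d+j,l+j)\le W-C_1k^{3/2}/3+Ck .
\end{equation}

Next run $\pi^*$ from $(\delta+j,j,j)$. Complete the square in (\ref{eq:cycle}), using $\lambda\le\lambda_0$ and $\Eb L\le4\mu$. This gives
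\[
p^2V(\delta+j,j,j)\ge W-k^2+\Eb\Psi-2k,\qquad\Psi:=\tfrac12(x'+pL-3k/2)^2+p^2h(D).
\]
If the delivered update is generated during this run, (\ref{eq:Dfluct}) and the slope bound give $\Psi\ge p^2h(D)\ge k^2-8kM^*$.

Otherwise the initial update is delivered, so $pL=k-j-M_L$ and $pD=k-qj-M_L$. Since $k-qj\ge k/2$, (\ref{eq:hlow}) with $\epsilon=1/(2\sqrt k)$ and the slope bound give
\[
p^2h(D)\ge k(k-qj)-Ck^{3/2}-4kM^* .
\]
Also $x'+pL-3k/2=v-k-M_L$, where $|v-k|\le k$. Therefore
\begin{align*}
\Psi&\ge\tfrac12(v-k)^2+k(k-qj)-Ck^{3/2}-5kM^*\\
&=k^2+(\tfrac12v^2-kx)-Ck^{3/2}-5kM^* .
\end{align*}
Here $v^2\ge2kx$ by (\ref{eq:v}). Since $\Eb M^*\le4\sqrt k$, the two cases together yield
\begin{equation}\label{eq:new}
p^2V(\delta+j,j,j)\ge W-Ck^{3/2}.
\end{equation}
The constants $C$ in (\ref{eq:old}) and (\ref{eq:new}) do not depend on $C_1$. For $C_1$ large enough, Lemma~\ref{lem:back} therefore gives $U(\delta,d,l)>0$. This proves the step.

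\emph{Step 3: Upper bound when $\delta<\delta_1$ and $c(\delta)=0$.}
We have $c(\delta_1)\ge\delta_1-\lambda_0+\mu>0$. Let $k+m$ be the least integer above $k$ at which $c$ is positive. Since $c$ is nondecreasing, $\delta<k+m\le\delta_1$ and $c(k+i)=0$ for $0\le i<m$. For $0\le i<\min(m,k)$, (\ref{eq:G}) then gives
\[
U(k+i,i,i)\ge pU(k+i+1,i+1,i+1).
\]
Since $U(k,0,0)=0$, it follows that $U(k+i,i,i)=0$ for all $i\le\min(m,k)$. But $U(2k,k,k)=h(2k)-h(k)>0$. Hence $m<k$ and $\tau(m,k)>m$.

On $[k,\infty)$, the function $y\mapsto\sqrt{2kpy}$ has slope at most $\sqrt{p/2}<1/\sqrt2$. Step~2 at AoI $k+m$ thus gives $m<\tau(m,k)\le m/\sqrt2+K+1$, so $m\le4(K+1)$. Finally, Theorem~\ref{thm:structure}(i) and Step~2 give
\[
\tau(d,s)\le\tau(k+m-s,s)\le\psi_0(\delta,s)+m+K+1\le\psi_0(\delta,s)+5(K+1).\qedhere
\]
\end{proof}

\section{Numerical Examples}
We evaluate (\ref{eq:hat}) at one point in each regime, with $s$ and $d$ rounded to integers. The values come from the theorems, and no simulation is involved.

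First take $s=\mu$ and $d=\mu/2$. Theorem~\ref{thm:high} gives $\tau=(2-\sqrt3)k+O(1)$ uniformly in $p$, where $2-\sqrt3\approx0.268$. On average $0.5k$ symbols arrive in $d$ slots. For large $k$, the update is thus kept even when it is far behind schedule.

Next fix $p\le1/8$ and take $s=\mu/8$ and $d=5\mu/32$, so that the AoI is below $\mu/2$. Theorem~\ref{thm:all} gives $\tau/k\to1/4$ as $k\to\infty$, although only about $0.156k$ symbols arrive on average. Here the optimal policy discards some updates that are well ahead of schedule. The zero of $Y$ is about $0.235k$ at this point. So comparison with the persistent policy, which is accurate to $O(1)$ symbols in the first example, errs by order $k$ in the second.

\section{Conclusions}
For rateless transmission over an i.i.d. erasure channel with instantaneous feedback, there is an optimal policy whose thresholds are monotone in both arguments and subadditive. Formula (\ref{eq:hat}) gives these thresholds to within $C/\epsilon^2$ symbols when the AoI is at least $(1/2+\epsilon)k/p$, and to within $C\sqrt k/p$ symbols in all states. We do not know whether the order of the second bound is optimal.

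\end{document}
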